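\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\bar\alpha}
\newcommand{\tR}{\widetilde R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

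\title{Linear convergence of ADMM for utility-based shortfall risk portfolio optimization with arbitrary convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-based shortfall risk (UBSR) is a convex risk measure whose response to large losses is set by a loss function. Xiao, Li and Jiang solved the sample average approximation of the UBSR portfolio problem by the alternating direction method of multipliers (ADMM), and proved an $O(k^{-1/2})$ rate for the objective and feasibility residuals. We show that, for fully invested portfolios, the same algorithm converges linearly for every convex loss and almost every return matrix. For independent scenarios with finite Fisher information and a compact weight set, the error contracts by a factor $1-1/N$ at every iteration. With high probability, $N$ obeys an explicit polynomial bound that involves no smoothness or curvature of the loss. For a fixed nondegenerate market with $m$ scenarios and a suitable penalty, $N$ is of order $m$. For piecewise linear losses, no fixed penalty improves this order. The main tool is a dimension-free bound on the set where a monotone mapping has a large pointwise Lipschitz constant.
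\end{abstract}

\section{Introduction}

A risk measure assigns to a financial position the capital needed to make it acceptable. Value at Risk does so through a quantile, which can penalize diversification and leads to nonconvex portfolio problems. Coherent risk measures (Artzner et al., 1999) and the larger class of convex risk measures (F\"ollmer \& Schied, 2002) avoid both defects. \emph{Utility-based shortfall risk} (UBSR) belongs to the second class. It accepts a position when the expected value of a convex loss function stays below a threshold.

The loss function is chosen by the investor. It may be exponential, a power of the positive part, piecewise linear, or elicited from data. An algorithm for UBSR should therefore have guarantees that do not depend on this choice.

Hu and Zhang (2018) studied UBSR through sample average approximation (SAA). Xiao et al. (2025) split the SAA portfolio problem into two blocks and applied the alternating direction method of multipliers (ADMM). Their Theorem~3.1 gives an $O(k^{-1/2})$ rate for the objective and feasibility residuals. General convex theory adds little. The rate improves to $o(k^{-1/2})$ (Davis \& Yin, 2016), but the exponent is the right one in the worst case (Davis \& Yin, 2016; Chen et al., 2026). Rates of order $1/k$ are available for Halpern-accelerated variants (see Chen et al., 2026), and for the objective when one term is smooth (Liu \& Hu, 2026).

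Linear convergence is known under smoothness and strong convexity (Giselsson \& Boyd, 2017), under an assumed error bound (Han et al., 2018), and under partial smoothness with nondegeneracy (Liang et al., 2017). Ding et al. (2026) prove local linear convergence under strict complementarity and a quadratic growth property of the relevant faces, which they verify for several cones. An arbitrary convex loss need not have any of this structure. Genericity theorems (Mignot, 1976; Drusvyatskiy \& Lewis, 2011) need no structure, but they concern additive perturbations and give no constants. Closest to our aim are the polynomial bounds on linear rates for randomly perturbed matrix games (Anagnostides \& Sandholm, 2024) and random linear programs (Xiong, 2025), in the tradition of Spielman and Teng (2004). Both treat polyhedral problems and other algorithms.

In this paper, we analyze the algorithm of Xiao et al. without changing it, assuming that the portfolio weights sum to one. We first replace the rate $O(k^{-1/2})$ by a global linear rate for almost every return matrix (Corollary~\ref{cor:ae}). For random scenarios we bound this rate polynomially, for every convex loss and every compact convex weight set (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}). For a fixed nondegenerate market with $m$ scenarios, we show that $O(m\log(1/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$, and that this order is sharp (Theorems~\ref{thm:m} and~\ref{thm:lower}). Table~\ref{tab} compares these results with earlier ones.

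The proofs rest on two facts. Cash invariance and the budget constraint turn part of the randomness of the returns into the argument of a monotone mapping with bounded range. Such a mapping is Lipschitz at a random point, with a constant that has no explicit dependence on the dimension (Theorem~\ref{thm:weak}).

\begin{table}[t]
\caption{Convergence guarantees for ADMM and related methods.}\label{tab}
\centering\small
\begin{tabular}{P{95pt}P{105pt}P{115pt}P{110pt}}
\toprule
Reference & Problem & Additional condition & Guarantee\\
\midrule
Xiao et al. (2025) & UBSR, any convex loss & None & $O(k^{-1/2})$\\
Davis and Yin (2016) & Convex programs & None & $o(k^{-1/2})$\\
Ding et al. (2026) & Conic and composite programs & Strict complementarity, facial growth & Local linear rate\\
Xiong (2025) & Linear programs, restarted PDHG & Random data & Linear rate, polynomial bound\\
This paper & UBSR, any convex loss & Budget constraint, random returns & Global linear rate, polynomial bound, sharp order in $m$\\
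\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} collects background on UBSR and monotone mappings. Section~\ref{sec:admm} derives the convergence theorem from an error bound, which Section~\ref{sec:eb} proves. Section~\ref{sec:m} determines how the rate depends on the sample size.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for an all-one vector, and $\Pi$ for the projection onto $\one^\perp$. The closed ball is $B(x,r)$, and $|A|$ is the Lebesgue measure of a set $A$. The projection onto a closed convex set $A$ is $\cP_A$, and its normal cone is $\cN_A$. The right derivative of $l$ is $l'_+$. The space $W^{1,1}$ consists of integrable functions with integrable weak gradient, and $\|\nabla\varphi\|_1=\int\|\nabla\varphi\|$. Integrals over sets not known to be measurable are outer integrals. The symbol $O_P$ denotes boundedness in probability as $m\to\infty$.

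\section{Preliminaries}\label{sec:pre}

In this section, we recall the risk measure and the facts about monotone mappings that the proofs use.

\subsection{Utility-Based Shortfall Risk}

\begin{definition}[F\"ollmer \& Schied, 2002]
The UBSR of a position $Y$, for a loss function $l$ and a level $\lambda$, is $\mathrm{SR}_\lambda(Y)=\inf\{t:\E[l(-Y-t)]\le\lambda\}$.
\end{definition}

\begin{assumption}\label{A1}
The function $l:\R\to\R$ is convex, nondecreasing and nonconstant, and $\inf l<\lambda$.
\end{assumption}

For $m$ scenarios, define
\[
\Z=\Big\{z\in\R^m:\frac1m\sum_{i=1}^m l(z_i)\le\lambda\Big\},\qquad \rho(z)=\min\{t:z-t\one\in\Z\}.
\]
The set $\Z$ is closed and convex, and $\Z-\R^m_+\subset\Z$. Its normal vectors are therefore nonnegative. The function $\rho$ is finite, convex and nondecreasing, and $\rho(z+t\one)=\rho(z)+t$. Hence $\rho$ is $1$-Lipschitz for the maximum norm.

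\subsection{Preliminaries on Monotone Mappings}

Let $\cH$ be a Euclidean space. A set $\Gamma\subset\cH\times\cH$ is \emph{monotone} if $\ip{\zeta'-\zeta}{\omega'-\omega}\ge0$ for all $(\zeta,\omega),(\zeta',\omega')\in\Gamma$.

\begin{lemma}[{see Bauschke \& Combettes, 2017, Chapters 20--23}]\label{lem:ext}
Let $B$ be a closed ball. Every monotone set $\Gamma\subset\cH\times B$ lies in the graph of a maximal monotone mapping $S$ with values in $B$. Such a mapping has a closed graph and nonempty convex values. Its least-norm selection is Borel. For $\gamma>0$, the resolvent $(I+\gamma S)^{-1}$ is a nonexpansive map of $\cH$ onto itself.
\end{lemma}

\begin{lemma}\label{lem:conn}
A set-valued mapping with a closed graph, bounded range and nonempty convex values maps segments onto connected sets.
\end{lemma}
\begin{proof}
The image of a segment is compact. Suppose that it splits into two disjoint nonempty compact sets. Each value lies in one of them, so their preimages are disjoint nonempty closed sets covering the segment. This is impossible.
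\end{proof}

\section{ADMM for UBSR}\label{sec:admm}

In this section, we write the algorithm as a fixed-point iteration and show how a local error bound yields a global rate. We then state the error bound and deduce the main results.

\subsection{Problem Formulation}

Let $m,n\ge2$, let $R\in\R^{m\times n}$ have the return scenarios $\xi_i^\top$ as rows, and let $\mu=R^\top\one/m$. Fix $\alpha\in[0,1)$ and a target $R_0$, and put $\ba=1-\alpha$. With $x=(w,t)$, the SAA problem of Xiao et al. (2025) is
\begin{equation}\label{P}
\min_{x\in\W\times\R}\ f(x)=\ba t-\alpha\mu^\top w\qquad\text{s.t.}\quad \mu^\top w\ge R_0,\quad -Rw-t\one\in\Z .
\end{equation}

\begin{assumption}\label{A2}
The set $\W$ is a nonempty compact convex subset of $\{w\in\R^n:\one^\top w=1\}$.
\end{assumption}

In Sections~\ref{sec:admm} and~\ref{sec:eb}, the letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and $\max_{w\in\W}\|w\|$. The latter equals one for the simplex.

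Put $v(x)=(-Rw-t\one,\,R_0-\mu^\top w)$ and $\cC=\Z\times(-\infty,0]$. The constraints read $v(x)=a$ with $a=(z,-s)\in\cC$. For a penalty $\sigma>0$, Algorithm~1 of Xiao et al. is
\begin{equation}\label{admm}
\begin{gathered}
x^{k+1}\in\arg\min_{x\in\W\times\R}\ f(x)+\tfrac\sigma2\|v(x)-a^k+y^k\|^2,\\
a^{k+1}=\cP_{\cC}\big(v(x^{k+1})+y^k\big),\qquad y^{k+1}=y^k+v(x^{k+1})-a^{k+1}.
\end{gathered}
\end{equation}
Their multiplier vector is $-\sigma y$. We write $\sigma y=(p,\nu)\in\R^m\times\R$.

For $u\in\R^{m+1}$, let $a=\cP_{\cC}(u)$ and $y=u-a$. Let $x$ solve the first subproblem in \eqref{admm} for this pair, and set $g(u)=v(x)-a$ and $T(u)=u+g(u)$. With $g=g(u)$, the optimality conditions are
\begin{equation}\label{opt}
y\in\cN_{\cC}(a),\qquad f(x')-f(x)+\sigma\ip{y+g}{v(x')-v(x)}\ge0\quad\text{for all }x'\in\W\times\R .
\end{equation}
The points $u^k=a^k+y^k$ satisfy $a^k=\cP_{\cC}(u^k)$ and $u^{k+1}=T(u^k)$ for $k\ge1$.

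A \emph{KKT point} $(x^*,a^*,p^*,\nu^*)$ is a solution of \eqref{opt} with $g=0$ and $v(x^*)=a^*$. It gives a zero $u^*=a^*+y^*$ of $g$. By Slater's condition, one exists whenever $\max_{w\in\W}\mu^\top w>R_0$. Put $f^*=f(x^*)$ and $F(w)=f(w,\rho(-Rw))$. Varying $t$ in \eqref{opt}, and then taking $x'=(w,\rho(-Rw))$, gives
\begin{equation}\label{kkt}
p^*\ge0,\quad \one^\top p^*=\ba,\quad F(w^*)=f^*,\quad F(w)-f^*\ge\nu^*(\mu^\top w-R_0)\ \ (w\in\W).
\end{equation}
We measure the starting point by $D_0=(\|a^0-a^*\|^2+\|y^0-y^*\|^2)^{1/2}$. In this notation, Xiao et al. bound the feasibility residual by $D_0/\sqrt{k+1}$.

\subsection{From a Local Error Bound to a Global Rate}

The first lemma is standard (Eckstein \& Bertsekas, 1992; Davis \& Yin, 2016).

\begin{lemma}\label{lem:basic}
For all $u,u'$, we have $\ip{g(u)-g(u')}{u-u'}\le-\|g(u)-g(u')\|^2$. In particular, $g$ is single-valued, and $g$ and $T$ are nonexpansive. Given a KKT point, we have $\|u^1-u^*\|\le D_0$ and
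\begin{gather}
\|T(u)-u^*\|^2\le\|u-u^*\|^2+\ip{g(u)}{u-u^*}\le\|u-u^*\|^2-\|g(u)\|^2,\label{fejer}\\
|f(x)-f^*|\le\sigma\big(\|y^*\|+\|u-u^*\|\big)\|g(u)\|.\label{obj}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Delta$ denote differences between two points. From \eqref{opt} we get $\ip{\Delta y+\Delta g}{\Delta a+\Delta g}\le0$ and $\ip{\Delta y}{\Delta a}\ge0$. These give the first claim and \eqref{fejer}. The first inequality does not need $y\in\cN_{\cC}(a)$, and it implies $\|\Delta a+\Delta y+\Delta g\|^2\le\|\Delta a\|^2+\|\Delta y\|^2$. Applied to $(a^0,y^0)$ and $(a^*,y^*)$, it gives $\|u^1-u^*\|\le D_0$. Finally, \eqref{opt} at $u^*$ and at $u$ yields
\[
-\sigma\ip{y^*}{g}\le f(x)-f^*\le\sigma\ip{y+g}{a^*-a-g}\le\sigma\ip{g}{u^*-u-y^*},
\]
which proves \eqref{obj}.
\end{proof}

Our error bound will hold only on a small ball. In the next lemma, the cost of reaching that ball is linear in the error bound constant.

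\begin{lemma}\label{lem:global}
Let $g(u^*)=0$ and $\delta>0$. Suppose that $\|u-u^*\|\le\kappa\|g(u)\|$ on $B(u^*,\delta)$. Then, for every $D>0$,
\[
\|T(u)-u^*\|\le(1-1/N)\|u-u^*\|\quad\text{on }B(u^*,D),\qquad N=32\kappa^2+8\kappa D/\delta .
\]
\end{lemma}
\begin{proof}
Translate so that $u^*=0$. For $\|u\|\le\delta$, \eqref{fejer} gives the factor $1-1/(2\kappa^2)$. For $\|u\|\le2\delta$, the bound $\|T(u)\|\le\|T(u/2)\|+\|u\|/2$ gives the factor $1-1/(4\kappa^2)$. If $\|g(u)\|\ge\|u\|/(4\kappa)$, then \eqref{fejer} gives the factor $1-1/(32\kappa^2)$.

It remains to treat $\|u\|>2\delta$ with $\|g(u)\|<\|u\|/(4\kappa)$. On the sphere $\|u'\|=\delta$ we have $\ip{-g(u')}{u'}>0$ and $\|g(u')\|\ge\delta/\kappa$. Thus $-g$ has Brouwer degree one on $B(0,\delta)$, and the image of this ball contains $B(0,\delta/\kappa)$. Choose $u'\in B(0,\delta)$ with $g(u')=-(\delta/\kappa)u/\|u\|$. Since $-g$ is monotone,
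\[
\ip{g(u)}{u}\le\ip{g(u)}{u'}+\ip{g(u')}{u-u'}\le\frac{\delta\|u\|}{4\kappa}-\frac\delta\kappa(\|u\|-\delta)\le-\frac{\delta\|u\|}{4\kappa}.
\]
The first inequality in \eqref{fejer} now gives the factor $1-\delta/(8\kappa D)$.
\end{proof}

\subsection{Linear Convergence for UBSR Optimization}

We make one assumption on the scenarios.

\begin{assumption}\label{A3}
The vectors $\xi_1,\dots,\xi_m$ are independent, with densities $\psi_i\in W^{1,1}(\R^n)$. Their Fisher information matrices satisfy $\int_{\{\psi_i>0\}}\nabla\psi_i\nabla\psi_i^\top/\psi_i\preceq\cI\,I_n$ for a number $\cI<\infty$.
\end{assumption}

This covers nondegenerate Gaussian and Student distributions. It also covers an arbitrary fixed return matrix perturbed by independent Gaussian entries of variance $1/\cI$.

The rate improves when the KKT point is concentrated. Fix deterministic quantities $w^\circ\in\W$, $\nu^\circ\ge0$, $M\ge1$ and $0<d\le d_0$, where $d_0=\operatorname{diam}\W+2$. We call a KKT point \emph{$(M,d)$-localized} if
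\[
1+\nu^*\le M,\qquad \|w^*-w^\circ\|+\|p^*\|+\Big|\frac1{1+\nu^*}-\frac1{1+\nu^\circ}\Big|\le d .
\]
For $d=d_0$, the second condition always holds. Given $\eta\in(0,1)$, put
\begin{equation}\label{kappa}
\Lambda=\|R\|+\sqrt m,\qquad \kappa=CM^3\Big(1+\frac{Md\sqrt{mn\cI}}{\eta}\Big)\frac{(1+\sigma\Lambda)^2}{\sigma},
\end{equation}
where $C$ is large enough. The following error bound is proved in Section~\ref{sec:eb}.

\begin{proposition}\label{prop:eb}
Suppose Assumptions~\ref{A1}--\ref{A3} hold. With probability at least $1-\eta$, the following is true. If \eqref{P} has an $(M,d)$-localized KKT point, then it has no other KKT point, and for every $\sigma>0$,
\[
\|u-u^*\|\le\kappa\|g(u)\|\qquad\text{on }B(u^*,d/\sigma).
\]
Moreover, $\|w-w^*\|=O(\|g(u)\|)$ as $u\to u^*$.
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{A1}--\ref{A3} hold. With probability at least $1-\eta$, the following is true. If \eqref{P} has an $(M,d)$-localized KKT point, then for every $\sigma>0$, every starting point and every $k\ge1$,
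\[
\|u^{k+1}-u^*\|\le\Big(1-\frac1N\Big)\|u^k-u^*\|,\qquad N=32\kappa^2+\frac{8\kappa\sigma D_0}{d}.
\]
Furthermore, $w^k$ converges R-linearly to $w^*$, and the residuals satisfy
\begin{align*}
\|v(x^{k+1})-a^{k+1}\|&\le D_0(1-1/N)^{k-1},\\
|f(x^{k+1})-f^*|&\le(M+\sigma D_0)\,D_0(1-1/N)^{k-1}.
\end{align*}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:eb} and Lemma~\ref{lem:global} with $\delta=d/\sigma$ and $D=D_0$. The feasibility residual equals $y^{k+1}-y^k$. Since $I-\cP_{\cC}$ is nonexpansive, its norm is at most $\|g(u^k)\|\le\|u^k-u^*\|$. The objective bound follows from \eqref{obj}, because $\sigma\|y^*\|\le\ba+\nu^*\le M$.
\end{proof}

The first consequence needs neither a probabilistic model nor a bounded weight set.

\begin{corollary}\label{cor:ae}
Suppose Assumption~\ref{A1} holds, and let $\W$ be a nonempty closed convex subset of $\{\one^\top w=1\}$. For Lebesgue-almost every $R$ for which \eqref{P} has a KKT point, that point is unique. For every $\sigma>0$, every sequence generated by \eqref{admm} then converges to it linearly, and both residuals vanish linearly.
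\end{corollary}
\begin{proof}
For compact $\W$, apply Proposition~\ref{prop:eb} and Theorem~\ref{thm:main} to a standard Gaussian matrix with $d=d_0$. Letting $\eta\to0$ gives an exceptional null set for each integer $M$. Take the union of these sets.

For unbounded $\W$, remove the null sets of all nonempty $\W_j=\W\cap B(0,j)$. A KKT point for $\W$ is one for $\W_j$ when $j$ is large, so it is unique. The proof of Lemma~\ref{lem:basic} does not use compactness, so $v(x^k)$ is bounded. If $x^k$ were unbounded, then $\W\times\R$ would have a recession direction $e\ne0$ with $v(x^*+e)=v(x^*)$. The vector $v(x)$ determines $\mu^\top w$ and $t$, and hence $f(x)$. Thus $x^*+e$ would give a second KKT point. It follows that $x^k$ is bounded, and the sequence is also generated by \eqref{admm} for some $\W_j$.
\end{proof}

A KKT point exists under the hypotheses of Xiao et al. (2025, Theorem~3.1). For fully invested portfolios, the corollary therefore improves that theorem on almost every instance. The next consequence bounds the rate polynomially in both dimensions, with no nondegeneracy assumption.

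\begin{corollary}\label{cor:poly}
Suppose Assumptions~\ref{A1}--\ref{A3} hold. Put $Q=1+\sqrt{mn\cI}/\eta$ and $\sigma=1/\Lambda$. For $d=d_0$, the number $N$ in Theorem~\ref{thm:main} satisfies
\[
N\le CM^8Q^2\Lambda^2(1+\sigma D_0).
\]
If $\Prob(\|R\|>L)\le\eta$ and $M=1+CLQ$, then with probability at least $1-3\eta$, either \eqref{P} is infeasible or the convergence bounds of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
The first claim follows from $\kappa\le CM^4Q\Lambda$. For the second, let $\tau=\max_{w\in\W}\mu^\top w-R_0$. If $\tau<0$, the problem is infeasible. Adding a number to every entry of $R$ adds the same number to $\tau$. The derivative of the density of $R$ in this direction has $L^1$ norm at most $\sqrt{mn\cI}$; see \eqref{fisher} below. An integrable function on a line is bounded by the $L^1$ norm of its derivative. Hence $\Prob(0\le\tau\le1/Q)\le\eta$. If $\tau>1/Q$, a KKT point exists, and \eqref{kkt} gives $\nu^*\tau\le\max_\W F-\min_\W F\le C\|R\|$.
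\end{proof}

\begin{remark}\rm
The exceptional set cannot be removed. Let $m=n=2$, $\xi_1=-\xi_2=(1,-1)^\top$, $R_0=-1$, $\lambda=0$ and $l(r)=r+\max\{r,0\}^4$, and let $\W$ be the simplex. Then $z^*=0$ and $p^*=(\ba/2)\one$. Near the solution, \eqref{opt} gives $z^{k+1}-z^k=(p^*-p^{k+1})/\sigma$. Here $p^{k+1}$ is a bounded multiple of $(l'(z_1^{k+1}),l'(z_2^{k+1}))$, and $z_1^{k+1}z_2^{k+1}\le0$. So $e_k=z^k_1-z^k_2$ satisfies $|e_{k+1}-e_k|=O(|e_{k+1}|^3)$. If $e_1\neq0$, it does not decay geometrically.
\end{remark}

\section{An Error Bound for the KKT System}\label{sec:eb}

In this section, we prove Proposition~\ref{prop:eb}. A monotone mapping is differentiable almost everywhere in the interior of its domain (Mignot, 1976). This fact gives no constants, and it does not apply directly, because our random data form the constraint matrix. We first prove a quantitative substitute. We then construct a monotone mapping to which it applies.

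\subsection{A Dimension-Free Inequality for Monotone Mappings}

For a monotone set $\Gamma$ and $K>0$, define
\[
E_K(\Gamma)=\big\{\zeta:\ \|\omega'-\omega\|>K\|\zeta'-\zeta\|\text{ for some }(\zeta,\omega),(\zeta',\omega')\in\Gamma\big\}.
\]
This set is $\sigma$-compact when $\Gamma$ is closed. All constants in this subsection are absolute. We begin in the plane, where we estimate areas through the resolvent in the spirit of Alberti and Ambrosio (1999).

\begin{lemma}\label{lem:plane}
Let $\Gamma\subset\R^2\times B(0,d)$ be monotone. Every nonnegative $\varphi\in W^{1,1}(\R^2)$ satisfies $\int_{E_K(\Gamma)}\varphi\le C(d/K)\|\nabla\varphi\|_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ext}, we may take $\Gamma$ to be the graph of a maximal monotone $S$. Put $E=E_K(\Gamma)$, $J=I+(16/K)S$, $\Phi=J^{-1}$ and $\epsilon=16d/K$. Then $\|\Phi(x)-x\|\le\epsilon$. Since $\Phi$ is nonexpansive and onto, $|A|\le|\Phi^{-1}(A)|$ for every bounded Borel set $A$. Thus $\mathfrak m(A)=|\Phi^{-1}(A)|-|A|$ defines a nonnegative, locally finite measure.

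Let $\zeta\in E$, with witnesses $\omega,\zeta',\omega'$. Put $h=\|\omega'-\omega\|/K$, so that $\|\zeta'-\zeta\|<h\le\epsilon/8$. The set $J([\zeta,\zeta'])$ is connected by Lemma~\ref{lem:conn}. By monotonicity, it contains two points at distance at least $16h$. Every line perpendicular to the segment between these points, and crossing it, meets the set. The $h$-neighborhood of the set therefore has area at least $32h^2$. The map $\Phi$ sends this neighborhood into $B(\zeta,2h)$. Hence
\[
\mathfrak m(B(\zeta,2h))\ge32h^2-4\pi h^2\ge|B(\zeta,2h)|.
\]
The Vitali covering lemma now gives $|E\cap B(x,\epsilon)|\le25\,\mathfrak m(B(x,2\epsilon))$ for every $x$.

Let $\varphi_r(x)$ be the average of $\varphi$ over $B(x,r)$. By Fubini's theorem,
\[
\int_E\varphi_\epsilon\le100\int\varphi_{2\epsilon}\,d\mathfrak m=100\int\big[\varphi_{2\epsilon}(\Phi(x))-\varphi_{2\epsilon}(x)\big]dx .
\]
On $B(x,\epsilon)$, we have $\|\nabla\varphi_{2\epsilon}\|\le(4\pi\epsilon^2)^{-1}\int_{B(x,3\epsilon)}\|\nabla\varphi\|$. So the right-hand side is at most $225\epsilon\|\nabla\varphi\|_1$. Adding $\int|\varphi-\varphi_\epsilon|\le\epsilon\|\nabla\varphi\|_1$ completes the proof.
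\end{proof}

In higher dimensions, the covering argument would lose an exponential factor. We avoid this loss by restricting the mapping to random planes.

\begin{theorem}\label{thm:weak}
Let $\cH$ be a Euclidean space of dimension at least two, and let $\Gamma\subset\cH\times B(\omega^\circ,d)$ be monotone. For every $K>0$ and every nonnegative $\varphi\in W^{1,1}(\cH)$,
\[
\int_{E_K(\Gamma)}\varphi\le\frac{Cd}{K}\,\|\nabla\varphi\|_1,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
We may assume that $\omega^\circ=0$ and that $\Gamma$ is the graph of a maximal monotone $S$. Let $S_0$ be its least-norm selection. Let $\gamma_1,\gamma_2$ be independent standard Gaussian vectors in $\cH$, and put $G=[\gamma_1\ \gamma_2]$ and $h_0=8d/K$. We bound two sets of pairs $(\zeta,G)$ and then show that they account for $E_K(\Gamma)$.

The first set is $\mathcal A=\{Y>d\}$, where $Y=\ip{\gamma_1}{S_0(\zeta+h_0\gamma_1)-S_0(\zeta)}\ge0$. A change of variables and Gaussian integration by parts give
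\[
\int\E[Y]\,\varphi=\int\ip{S_0(\zeta)}{\E[\gamma_1\varphi(\zeta-h_0\gamma_1)]}\,d\zeta=-h_0\int\ip{S_0(\zeta)}{\E[\nabla\varphi(\zeta-h_0\gamma_1)]}\,d\zeta .
\]
This is at most $h_0d\|\nabla\varphi\|_1$. By Markov's inequality,
\begin{equation}\label{setA}
\int\Prob\big((\zeta,G)\in\mathcal A\big)\varphi(\zeta)\,d\zeta\le\frac{8d}K\|\nabla\varphi\|_1 .
\end{equation}

The second set $\mathcal B$ consists of the pairs for which some rational $h>0$ satisfies
\[
\|G^\top S_0(\zeta)\|\le5d,\quad\|G^\top S_0(\zeta+h\gamma_1)\|\le5d,\quad\|G^\top(S_0(\zeta+h\gamma_1)-S_0(\zeta))\|>\frac{Kh}{20}.
\]
It is a Borel set. Fix $G$ of rank two and a vector $\zeta_0$ orthogonal to its range. The pairs $(\theta,G^\top S_0(\zeta_0+G\theta))$ whose second entry has norm at most $5d$ form a monotone set $\Gamma_0\subset\R^2\times\R^2$. If $(\zeta_0+G\theta,G)\in\mathcal B$, then $\theta\in E_{K/20}(\Gamma_0)$. For almost every $\zeta_0$, Lemma~\ref{lem:plane} applies to $\theta\mapsto\varphi(\zeta_0+G\theta)$, whose gradient is $G^\top\nabla\varphi$. Integrate over $\zeta_0$ and $G$, and use $\E\|G^\top e\|\le\sqrt2\|e\|$. This yields
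\begin{equation}\label{setB}
\int\Prob\big((\zeta,G)\in\mathcal B\big)\varphi(\zeta)\,d\zeta\le\frac{Cd}K\|\nabla\varphi\|_1 .
\end{equation}

Now fix $\zeta\in E_K(\Gamma)$. There is a point $(\zeta+\Delta,S_0(\zeta)+\Sigma)\in\Gamma$ with $\|\Sigma\|>K\|\Delta\|$; if $S(\zeta)$ is not a singleton, take $\Delta=0$. Choose a rational $h$ with $4\|\Delta\|<h<4\|\Sigma\|/K$. Then $h\le h_0$. Put $\Sigma'=S_0(\zeta+h\gamma_1)-S_0(\zeta)$. Monotonicity gives $\ip{\Sigma-\Sigma'}{\Delta-h\gamma_1}\ge0$, and so
\begin{equation}\label{test}
\ip{\Sigma}{\gamma_1}\le\tfrac14\|\Sigma\|+\tfrac14\|\Sigma'\|+\ip{\Sigma'}{\gamma_1}.
\end{equation}
Consider the conditions
\begin{gather*}
\ip{\Sigma}{\gamma_1}\ge\tfrac12\|\Sigma\|,\qquad|\ip{\Sigma'}{\gamma_2}|\ge\tfrac12\|\Sigma'\|,\\
\max\big\{|\ip{\gamma_1}{S_0(\zeta)}|,\ |\ip{\gamma_2}{S_0(\zeta)}|,\ |\ip{\gamma_2}{S_0(\zeta+h\gamma_1)}|\big\}\le3d .
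\end{gather*}
Since $\gamma_2$ is independent of $\gamma_1$, the first line holds with probability at least $0.18$. The second fails with probability at most $0.01$. Both therefore hold with probability at least $1/6$.

On this event, \eqref{test} gives
\[
Kh/4<\|\Sigma\|\le2|\ip{\Sigma'}{\gamma_2}|+4\ip{\Sigma'}{\gamma_1}\le5\|G^\top\Sigma'\|.
\]
Monotonicity along the line through $\zeta$ in direction $\gamma_1$ gives $0\le\ip{\Sigma'}{\gamma_1}\le Y$. If $Y\le d$, the two bounds by $5d$ hold as well, and $(\zeta,G)\in\mathcal B$. Hence $\Prob((\zeta,G)\in\mathcal A\cup\mathcal B)\ge1/6$ for every $\zeta\in E_K(\Gamma)$. The theorem follows from \eqref{setA} and \eqref{setB}.
\end{proof}

\subsection{A Monotone Reformulation}

Write the return matrix uniquely as
\[
R=\tR+b\one^\top+\one\beta^\top+\bar\mu\,\one\one^\top,
\]
where $\tR$ has zero row and column sums, $b\in\R^m$ and $\beta\in\R^n$ have zero sum, and $\bar\mu\in\R$. Then $\mu=\beta+\bar\mu\one$, $\|\tR\|\le\|R\|$ and $\|\beta\|\le\|\mu\|\le\|R\|/\sqrt m$. For $w\in\W$ and $p\in\R^m$,
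\begin{equation}\label{dec}
Rw=\tR w+b+(\mu^\top w)\one,\qquad\Pi R^\top p=\tR^\top p+(\one^\top p)\beta .
\end{equation}

The vector $\beta$ enters the return constraint, so it is not simply a cost vector. To make it one, we exchange the roles of the objective and this constraint, as in level-set methods (Aravkin et al., 2019). Fix $\tR$, and let $\cH=\one_n^\perp\times\one_m^\perp\times\R$. For $\zeta=(\beta',b',\ell)\in\cH$, consider
\begin{equation}\label{aux}
\min_{w\in\W,\ s\ge0}\ s-\beta'^\top w\qquad\text{s.t.}\quad z=-\tR w-b'-(\ell+s/\ba)\one\in\Z .
\end{equation}
With a multiplier $q$, its KKT conditions are
\begin{equation}\label{auxkkt}
q\in\cN_\Z(z),\quad\beta'+\tR^\top q\in\cN_\W(w),\quad s\ge0,\quad\one^\top q\le\ba,\quad s(\ba-\one^\top q)=0 .
\end{equation}
Let $S(\zeta)\subset\cH$ be the set of vectors $(\Pi w,-\Pi q,-\one^\top q)$ obtained from solutions of \eqref{auxkkt}.

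\begin{lemma}\label{lem:S}
The mapping $S$ is monotone. It has a closed graph, bounded range and nonempty convex values.
\end{lemma}
\begin{proof}
Problem \eqref{aux} has a solution because $\W$ is compact. It satisfies Slater's condition because $s$ can be taken large. So its KKT points form a nonempty convex set. The range is bounded because $q\ge0$ and $\one^\top q\le1$. The graph is closed because normal cones have closed graphs and $s=\ba\max\{\rho(-\tR w-b')-\ell,0\}$. For the differences between two solutions,
\[
\Delta\beta'^\top\Delta w-\Delta b'^\top\Delta q-\Delta\ell\,\one^\top\Delta q=(\Delta\beta'+\tR^\top\Delta q)^\top\Delta w+\Delta z^\top\Delta q+\Delta s\,\one^\top\Delta q/\ba .
\]
Each of the three terms on the right is nonnegative by \eqref{auxkkt}.
\end{proof}

An ADMM step solves a nearby instance of \eqref{aux} exactly. Recall that $u$ determines $a=(z,-s)$, $\sigma y=(p,\nu)$ and a minimizer $x=(w,t)$. Write $g(u)=(g_1,g_0)\in\R^m\times\R$.

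\begin{lemma}\label{lem:lift}
We have $\one^\top p=\ba-\sigma\one^\top g_1$. Suppose this number is positive, and put $\theta=\ba/\one^\top p$ and $q=\theta p/(1+\nu)$. Then $(w,s,z,q)$ solves \eqref{auxkkt} for the parameter $\zeta=(\beta',b',\ell)$ given by
\[
\beta'=\theta\beta+\frac{\theta\sigma}{1+\nu}\big(\tR^\top g_1+g_0\beta\big),\qquad b'=b+\Pi g_1,\qquad\ell=\frac{f(x)+R_0-g_0}{\ba}+\frac{\one^\top g_1}m .
\]
In particular, a KKT point of \eqref{P} gives an element $\omega^*\in S(\zeta^*)$, where $\zeta^*=(\beta,b,\ell^*)$ and $\ell^*=(f^*+R_0)/\ba$.
\end{lemma}
\begin{proof}
Varying $t$ in \eqref{opt} gives the first identity. Varying $w$ gives $R^\top(p+\sigma g_1)+(\alpha+\nu+\sigma g_0)\mu\in\cN_\W(w)$. This cone is invariant under adding multiples of $\one$. By \eqref{dec},
\[
\tR^\top(p+\sigma g_1)+(1+\nu+\sigma g_0)\beta\in\cN_\W(w).
\]
Multiplying by $\theta/(1+\nu)$ gives $\beta'+\tR^\top q\in\cN_\W(w)$. The inclusion $y\in\cN_{\cC}(a)$ gives $q\in\cN_\Z(z)$, $s,\nu\ge0$ and $s\nu=0$. Since $\one^\top q=\ba/(1+\nu)$, the remaining conditions in \eqref{auxkkt} hold. Finally, $z=-Rw-t\one-g_1$ and $s=\mu^\top w-R_0+g_0$. These give $\ell+s/\ba=\mu^\top w+t+\one^\top g_1/m$, so $z$ has the form required in \eqref{aux}.
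\end{proof}

The coordinate $\ell^*$ depends on the optimal value. The next lemma lets us control its distribution. Put $\chi(r)=\max\{r,r/M\}$ and
\[
V(\zeta)=\min_{w\in\W}\big\{\ba\,\chi\big(\rho(-\tR w-b')-\ell\big)-\beta'^\top w\big\},\qquad\Psi(\zeta)=\big(\beta',b',R_0+V(\zeta)\big).
\]

\begin{lemma}\label{lem:Psi}
The map $\Psi$ is a bi-Lipschitz bijection of $\cH$ with Lipschitz constant at most $C$. The absolute value of its Jacobian determinant lies in $[\ba/M,\ba]$ almost everywhere. If a KKT point has $1+\nu^*\le M$, then $\Psi(\zeta^*)=(\beta,b,\bar\mu)$.
\end{lemma}
\begin{proof}
The function $V$ is $C$-Lipschitz, and its difference quotients in $\ell$ lie in $[-\ba,-\ba/M]$. This proves the first two claims. Put $e(w)=\mu^\top w-R_0$. By \eqref{dec}, $F(w)=\ba\rho(-\tR w-b)-\mu^\top w$. Therefore
\[
R_0+V(\zeta^*)-\bar\mu=\min_{w\in\W}\big\{\chi\big(F(w)-f^*+e(w)\big)-e(w)\big\}.
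\]
By \eqref{kkt}, the argument of $\chi$ is at least $(1+\nu^*)e(w)$. Also $\chi(r)\ge r/(1+\nu^*)$ for all $r$. So the minimum is nonnegative. It is zero at $w^*$, where $F(w^*)=f^*$ and $e(w^*)\ge0$.
\end{proof}

\subsection{Proof of the Error Bound}

We first bound the probability that $S$ is badly behaved at $\zeta^*$.

\begin{lemma}\label{lem:calm}
Suppose Assumptions~\ref{A1}--\ref{A3} hold, and let $K=1+CMd\sqrt{mn\cI}/\eta$ with $C$ large enough. With probability at least $1-\eta$, every $(M,d)$-localized KKT point satisfies
\begin{equation}\label{calm}
\|\omega-\omega^*\|\le K\|\zeta-\zeta^*\|\qquad\text{whenever }\omega\in S(\zeta)\text{ and }\|\zeta-\zeta^*\|<d/K .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be the joint density of $(\tR,\beta,b,\bar\mu)$, and let $\nabla\psi$ be its gradient in $(\beta,b,\bar\mu)$. The scores $\mathfrak s_i=\nabla\log\psi_i(\xi_i)$ are independent and centered. The three blocks of $\nabla\log\psi$ are $\Pi\sum_i\mathfrak s_i$, $\Pi(\one^\top\mathfrak s_i)_{i\le m}$ and $\sum_i\one^\top\mathfrak s_i$. Each has second moment at most $mn\cI$. Hence
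\begin{equation}\label{fisher}
\|\partial_{\bar\mu}\psi\|_1\le\sqrt{mn\cI},\qquad\|\nabla\psi\|_1\le\sqrt{3mn\cI}.
\end{equation}

Put $\omega^\circ=(\Pi w^\circ,0,-\ba/(1+\nu^\circ))$. Let $\Gamma$ be the part of the graph of $S$ with values in $B(\omega^\circ,2d)$, and let $E=E_K(\Gamma)$. Both $E$ and $\Psi$ depend on the data only through $\tR$. The pairs $(\tR,\zeta)$ with $\zeta\in E$ form a $\sigma$-compact set, since \eqref{auxkkt} is also closed in $\tR$.

For almost every $\tR$, the function $\varphi=\psi(\tR,\Psi(\cdot))$ belongs to $W^{1,1}(\cH)$. Lemma~\ref{lem:Psi} and Theorem~\ref{thm:weak} give
\[
\int_{\Psi(E)}\psi(\tR,\cdot)\le\int_E\varphi\le\frac{Cd}K\|\nabla\varphi\|_1\le\frac{CMd}K\|\nabla\psi(\tR,\cdot)\|_1 .
\]
Integrating over $\tR$ and using \eqref{fisher}, we obtain $\Prob\big((\beta,b,\bar\mu)\in\Psi(E)\big)\le\eta$.

Outside this event, consider a localized KKT point. Then $\|\omega^*-\omega^\circ\|\le d$, and $\zeta^*\notin E$ by Lemma~\ref{lem:Psi}. So the inequality in \eqref{calm} holds for all points of the graph with $\omega\in B(\omega^*,d)$. If $\|\zeta-\zeta^*\|<d/K$, the set $S([\zeta^*,\zeta])$ therefore contains no point at distance exactly $d$ from $\omega^*$. This set contains $\omega^*$ and is connected by Lemmas~\ref{lem:conn} and~\ref{lem:S}. Hence it lies in $B(\omega^*,d)$, which proves \eqref{calm}.
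\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
Work on the event of Lemma~\ref{lem:calm}, which does not depend on $\sigma$. Let $\|u-u^*\|\le d/\sigma$, and put $r=\|g(u)\|$ and $A=KM(1+\sigma\Lambda)$. Let $c$ be a small constant. If $r>cd/A$, then $\|u-u^*\|\le Ar/(c\sigma)\le\kappa r$. So assume $r\le cd/A$.

Since $\sigma\|y-y^*\|\le d\le d_0$, we have $1+\nu\le CM$. By \eqref{obj}, $|f(x)-f^*|\le CMr$. For small $c$ we also have $|\one^\top p-\ba|\le\sigma\sqrt m\,r\le\ba/2$. Thus Lemma~\ref{lem:lift} applies, with $\theta\le2$ and $|\theta-1|\le C\sigma\sqrt m\,r$. Using $\|\beta\|\le\|R\|/\sqrt m$, we find
\[
\|\beta'-\beta\|\le C\sigma\Lambda r,\qquad\|b'-b\|\le r,\qquad|\ell-\ell^*|\le CMr .
\]
Hence $\|\zeta-\zeta^*\|\le CAr/K$, which is less than $d/K$ for small $c$. By \eqref{calm},
\begin{equation}\label{close}
\|w-w^*\|+\|\Pi(q-q^*)\|+|\one^\top(q-q^*)|\le CAr,\qquad q^*=p^*/(1+\nu^*).
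\end{equation}

We now return to the original variables. From $\one^\top q=\ba/(1+\nu)$ we get $|\nu-\nu^*|\le CM^2Ar$. The vectors $\theta p$ and $p^*$ have the same sum, so
\[
\theta p-p^*=(1+\nu)\Pi(q-q^*)+(\nu-\nu^*)\Pi q^* .
\]
Since $p\ge0$, we also have $\|p-\theta p\|\le|\one^\top p-\ba|\le\sigma\sqrt m\,r$. Therefore $\|y-y^*\|\le CM^2Ar/\sigma$. For the primal variables, $s-s^*=\mu^\top(w-w^*)+g_0$ and
\[
z-z^*=-\tR(w-w^*)-\Pi g_1-\big(\ell-\ell^*+(s-s^*)/\ba\big)\one .
\]
These identities give $\|a-a^*\|\le C\Lambda Ar$. Altogether, $\|u-u^*\|\le CM^2A(\Lambda+1/\sigma)r\le\kappa r$.

The fixed points of the nonexpansive map $T$ form a convex set, in which $u^*$ is now isolated. So $u^*$ is the only one. Finally, \eqref{close} gives $\|w-w^*\|=O(r)$. At $u=u^*$ it shows that $w^*$, and hence $x^*$, is unique.
\end{proof}

\section{Dependence on the Sample Size}\label{sec:m}

In this section, we fix the market and let the number of scenarios grow. The KKT point then concentrates at scale $m^{-1/2}$, which cancels the factor $\sqrt m$ that multiplies $d$ in \eqref{kappa}. Constants may now depend on $n$, $l$, $\lambda$, $\alpha$, $\W$, $R_0$ and the return distribution, but not on $m$.

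\subsection{An Upper Bound of Order $m$}

Let the scenarios be independent copies of a random vector $X$. Define
\[
t^\circ(w)=\mathrm{SR}_\lambda(X^\top w),\qquad F^\circ(w)=\ba t^\circ(w)-\alpha\E[X]^\top w .
\]
Let $\phi(r)$ be the minimum of $F^\circ$ over $\{w\in\W:\E[X]^\top w\ge r\}$, and let $w^\circ$ attain $\phi(R_0)$.

\begin{assumption}\label{A4}
\textup{(a)} $\E[(1+\|X\|)^2(1+l'_+(r+r\|X\|))^2]<\infty$ for every $r>0$.

\textup{(b)} $R_0<\max_{w\in\W}\E[X]^\top w$, and $\phi(R_0+h)=\phi(R_0)+\nu^\circ h+O(h^2)$ for some $\nu^\circ$.

\textup{(c)} The density of $X$ is bounded away from zero near some point $\xi^\circ$, and $l$ is not affine on any neighborhood of $r^\circ=-\xi^{\circ\top}w^\circ-t^\circ(w^\circ)$.
\end{assumption}

Part (a) holds for Gaussian returns with losses of at most exponential growth, and for bounded returns with any loss. Part (b) holds when the return constraint is slack at $w^\circ$. Since $\phi$ is convex, it also holds for almost every target below the maximal return. Part (c) holds for every nonaffine loss if the density is continuous and positive.

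The next lemma follows the usual argument for the accuracy of SAA solutions (Shapiro, 1993). We give the proof because the loss may be nonsmooth and we also need the multipliers.

\begin{lemma}\label{lem:stat}
Suppose Assumptions~\ref{A1}--\ref{A4} hold. With probability tending to one, \eqref{P} has a KKT point. It satisfies $t^*=O_P(1)$ and
\[
\|w^*-w^\circ\|+|\nu^*-\nu^\circ|+\|p^*\|=O_P(m^{-1/2}).
\]
\end{lemma}
\begin{proof}
We first compare $F$ with $F^\circ$. Put $V_x=-X^\top w-t$ and
\[
L(x)=\E[l(V_x)],\qquad L_0(x)=\E[l'_+(V_x)],\qquad L_1(x)=\E[l'_+(V_x)X].
\]
Restrict $x$ to $w\in\W$ and $|t|\le\max_\W|t^\circ|+2$. The integrands form VC-subgraph classes with square-integrable envelopes. Their sample averages therefore converge uniformly at rate $O_P(m^{-1/2})$ (van der Vaart \& Wellner, 1996, Section~2.6 and Theorem~2.14.1).

The functions $L_0$ and $L_1$ are continuous because $V_x$ has no atoms. They are Lipschitz in $t$. Indeed, a shift of $t$ is a translation of $X$ along $\one$, so the derivative can be moved onto the density and bounded by the Cauchy--Schwarz inequality. Also, $L_0=-\partial_tL$ is positive at $(w,t^\circ(w))$, since $L(w,\cdot)$ is convex and takes values below $\lambda$. By compactness, $L_0\ge c$ near the graph of $t^\circ$. It follows that $\rho(-Rw)-t^\circ(w)=O_P(m^{-1/2})$ uniformly on $\W$.

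For $x=(w,t^\circ(w))$ and $x'=(w',t^\circ(w'))$, the equalities $L(x)=L(x')=\lambda$ give
\begin{equation}\label{breg}
t^\circ(w')-t^\circ(w)+\frac{L_1(x)^\top(w'-w)}{L_0(x)}=\frac{\E\big[l(V_{x'})-l(V_x)-l'_+(V_x)(V_{x'}-V_x)\big]}{L_0(x)}\ge0 .
\end{equation}
So $-L_1/L_0$ is a continuous subgradient selection of $t^\circ$ on $\W$. The same computation shows that its sample version is a subgradient of $w\mapsto\rho(-Rw)$. The two selections differ uniformly by $O_P(m^{-1/2})$. Integrating along segments, we see that $F-F^\circ$ has Lipschitz constant $O_P(m^{-1/2})$ on $\W$.

Next we prove quadratic growth. Put $\mathcal L(w,\nu)=F^\circ(w)+\nu(R_0-\E[X]^\top w)$. Since $\nu^\circ=\phi'(R_0)\ge0$, the point $w^\circ$ minimizes $\mathcal L(\cdot,\nu^\circ)$ on $\W$, with value $\phi(R_0)$. Take $w=w^\circ$ in \eqref{breg}. By first-order optimality, $\mathcal L(w',\nu^\circ)-\phi(R_0)$ is at least $\ba$ times the expression in \eqref{breg}.

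By (c), the pair $(\Pi X,V_x)$ has density at least $c$ on $U\times[r^\circ-2\epsilon,r^\circ+2\epsilon]$, for some ball $U\subset\one^\perp$ and some $\epsilon>0$. The difference $\Delta=V_{x'}-V_x$ is an affine function of $\Pi X$ with gradient $w^\circ-w'$. It is bounded on $U$, uniformly in $w'$. Let $l''$ be the second derivative measure of $l$. For fixed $\Delta$, Fubini's theorem gives
\[
\int_{r^\circ-2\epsilon}^{r^\circ+2\epsilon}\big[l(r+\Delta)-l(r)-l'_+(r)\Delta\big]dr\ge\tfrac12\,l''\big([r^\circ-\epsilon,r^\circ+\epsilon]\big)\min\{|\Delta|,\epsilon\}^2\ge c\Delta^2 .
\]
Integrating over $U$, we conclude that
\begin{equation}\label{growth}
\mathcal L(w',\nu^\circ)\ge\phi(R_0)+c\|w'-w^\circ\|^2\qquad(w'\in\W).
\end{equation}

We now locate the KKT point. Let $w_h$ attain $\phi(R_0+h)$. For $\nu\ge0$ and small $|h|$, (b) gives
\[
\mathcal L(w_h,\nu)\le\phi(R_0)-(\nu-\nu^\circ)h+Ch^2 .
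\]
Together with \eqref{growth}, this shows that $\|w_h-w^\circ\|\le C|h|$. With probability tending to one, $\max_\W\mu^\top w-R_0\ge c$ and $|F|\le C$ on $\W$. A KKT point then exists, and $\nu^*\le C$ by \eqref{kkt}.

Let $\widehat{\mathcal L}$ be the sample version of $\mathcal L$. On $\W\times[0,C]$, the difference $\widehat{\mathcal L}-\mathcal L$ has Lipschitz constant $\epsilon_m=O_P(m^{-1/2})$. By \eqref{kkt}, $\widehat{\mathcal L}(w^*,\nu^\circ)\le f^*\le\widehat{\mathcal L}(w_h,\nu^*)$. Hence
\[
c\|w^*-w^\circ\|^2+(\nu^*-\nu^\circ)h-Ch^2\le\epsilon_m\big(\|w^*-w^\circ\|+C|h|+|\nu^*-\nu^\circ|\big).
\]
Taking $h$ to be a small fixed multiple of $\nu^*-\nu^\circ$ gives the claims for $w^*$ and $\nu^*$.

Finally, $t^*=\rho(-Rw^*)=O_P(1)$. Since $p^*\in\cN_\Z(z^*)$, we have $p^*_i=\ba\gamma_i/\sum_j\gamma_j$ with $\gamma_i\in\partial l(z_i^*)$. By (a), $\sum_i\gamma_i^2=O_P(m)$. For a small fixed $\epsilon>0$, uniform convergence gives $\sum_i\gamma_i\ge\sum_il'_+(z_i^*-\epsilon)\ge cm$ with probability tending to one. Thus $\|p^*\|=O_P(m^{-1/2})$.
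\end{proof}

\begin{theorem}\label{thm:m}
Suppose Assumptions~\ref{A1}--\ref{A4} hold. Let $\sigma=m^{-1/2}$, and let the starting point satisfy $\|a^0\|+\|y^0\|=O_P(\sqrt m)$. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all large $m$, with probability at least $1-\eta$,
\[
\|u^{k+1}-u^*\|\le\Big(1-\frac1{C_\eta m}\Big)\|u^k-u^*\|\qquad\text{for all }k\ge1 .
\]
On the same event, the residual bounds of Theorem~\ref{thm:main} hold with $N=C_\eta m$.
\end{theorem}
\begin{proof}
Put $M=2+\nu^\circ$ and $d=Am^{-1/2}$. By Lemma~\ref{lem:stat}, for large $A$ and $m$, an $(M,d)$-localized KKT point exists with probability at least $1-\eta/3$. We have $\Lambda=O_P(\sqrt m)$ and $\|a^*\|+\|y^*\|=O_P(\sqrt m)$, so $\sigma D_0=O_P(1)$. By \eqref{kappa}, $\kappa=O_P(\sqrt m)$. Both terms of $N=32\kappa^2+8\kappa\sigma D_0/d$ are therefore $O_P(m)$. Apply Theorem~\ref{thm:main} with $\eta/3$ in place of $\eta$.
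\end{proof}

The condition on the starting point holds for the choice of Xiao et al. (2025), namely $z^0=-R\one/n$, $s^0=0$ and $y^0=0$.

\subsection{A Matching Lower Bound for Piecewise Linear Losses}

For a polyhedral problem, the local rate is the cosine of an angle between two subspaces (Bauschke et al., 2014; Liang et al., 2017). We show that this angle is $O(m^{-1/2})$ whenever the optimal portfolio is not a vertex.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{A1}--\ref{A4} hold. Let $X$ be bounded, let $l$ be piecewise linear with finitely many pieces, and let $\W$ be a polytope of which $w^\circ$ is not a vertex. With probability tending to one, there is a number $\varrho\in[1-C/m,1)$ with the following property. For every $\sigma>0$, there are points $u^0\ne u^*$ arbitrarily close to $u^*$ such that \eqref{admm}, started at $a^0=\cP_{\cC}(u^0)$ and $y^0=u^0-a^0$, satisfies
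\[
\|u^k-u^*\|=\varrho^k\|u^0-u^*\|\qquad\text{for all }k\ge0 .
\]
For almost every $u^0$ near $u^*$, we have $\inf_k\varrho^{-k}\|u^k-u^*\|>0$.
\end{theorem}
\begin{proof}
Let $A$ be the linear part of $v$. Since $X$ is bounded, $\|Ax\|_\infty\le C\|x\|$. Since $X$ has a density, the law of large numbers gives $\|Ax\|\ge c\sqrt m\|x\|$ for all $x$, with probability tending to one. By Corollary~\ref{cor:ae} and Lemma~\ref{lem:stat}, we may also assume that the KKT point is unique and that $w^*$ is not a vertex.

Problem \eqref{P} is a linear program, so it has a strictly complementary primal--dual solution (Goldman \& Tucker, 1956). By uniqueness, $y^*$ lies in the relative interior of $\cN_{\cC}(a^*)$, and $-\nabla f-\sigma A^\top y^*$ lies in the relative interior of $\cN_{\W\times\R}(x^*)$. For $u$ near $u^*$, both subproblems can therefore be solved on the affine hulls of the smallest faces containing $a^*$ and $x^*$. Let $\cF$ be the direction space of the first face. Let $U$ be the image under $A$ of the direction space of the second. Near $u^*$,
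\begin{equation}\label{linear}
T(u)-u^*=\big(\cP_U\cP_{\cF}+\cP_{U^\perp}\cP_{\cF^\perp}\big)(u-u^*).
\end{equation}
This matrix does not depend on $\sigma$.

Since $u^*$ is the only fixed point, $U\cap\cF=U^\perp\cap\cF^\perp=\{0\}$. In particular, $\dim\cF^\perp\le\dim U\le n$. Also $\dim U\ge2$, because $t$ is free and $w^*$ is not a vertex.

The space $\cF^\perp$ is the span of $\cN_{\cC}(a^*)$. Let $J$ consist of the scenarios for which $z_i^*$ is a kink of $l$, together with the last coordinate if $s^*=0$. Then $\cF^\perp$ is spanned by the coordinate vectors indexed by $J$ and one vector $\gamma$ that vanishes on $J$. So $J$ has at most $n$ elements. Choose a unit vector $e\in U$ orthogonal to $\gamma$. Then
\[
\|\cP_{\cF^\perp}e\|^2=\sum_{i\in J}e_i^2\le n\|e\|_\infty^2\le C/m .
\]
The smallest principal angle $\vartheta$ between $U$ and $\cF$ thus satisfies $0<\sin^2\vartheta\le C/m$.

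The plane spanned by the corresponding principal vectors is invariant under $\cP_U$ and $\cP_{\cF}$, and so is its orthogonal complement. On this plane, the matrix in \eqref{linear} is $\cos\vartheta$ times a rotation. Since $T$ is nonexpansive, iterates that start near $u^*$ stay where \eqref{linear} holds. Put $\varrho=\cos\vartheta$. The first claim follows by taking $u^0-u^*$ in the plane. The second holds whenever $u^0-u^*$ is not orthogonal to the plane.
\end{proof}

For an example, let the coordinates of $X$ be independent with density $\cos^2(\pi r/2)$ on $[-1,1]$. Let $\W$ be the simplex, $l(r)=\max\{r,2r\}$, $\lambda=0$ and $R_0=-1$. Then $\cI=\pi^2$, and $w^\circ=\one/n$ by symmetry. The return constraint is slack. The variable $-X^\top w^\circ-t^\circ(w^\circ)$ takes both signs, so it vanishes at an interior point of the cube, which gives Assumption~\ref{A4}(c). Theorems~\ref{thm:m} and~\ref{thm:lower} both apply.

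\section{Conclusion}

For fully invested portfolios, the $O(k^{-1/2})$ guarantee for ADMM on UBSR problems improves to a global linear rate, for every convex loss and almost every return matrix. For random scenarios the rate has a polynomial bound. In a fixed nondegenerate market, $O(m\log(1/\varepsilon))$ iterations suffice with high probability, and piecewise linear losses attain this order. The convergence proofs in Sections~\ref{sec:admm} and~\ref{sec:eb} use only the properties of $\Z$ listed in Section~\ref{sec:pre}, so they apply to the acceptance set of any convex risk measure on $m$ scenarios.

The analysis assumes a fixed penalty and exact subproblem solutions. We do not claim that the exponents in Corollary~\ref{cor:poly} are optimal. The sharp dependence on the number of assets and the effect of adaptive penalties are left for future work.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
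\item Alberti, G., \& Ambrosio, L. (1999). A geometrical approach to monotone functions in $\R^n$. \emph{Mathematische Zeitschrift}, 230, 259--316.
\item Anagnostides, I., \& Sandholm, T. (2024). Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. \emph{Advances in Neural Information Processing Systems}, 37.
\item Aravkin, A. Y., Burke, J. V., Drusvyatskiy, D., Friedlander, M. P., \& Roy, S. (2019). Level-set methods for convex optimization. \emph{Mathematical Programming}, 174, 359--390.
\item Artzner, P., Delbaen, F., Eber, J.-M., \& Heath, D. (1999). Coherent measures of risk. \emph{Mathematical Finance}, 9, 203--228.
\item Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., \& Wang, X. (2014). The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. \emph{Journal of Approximation Theory}, 185, 63--79.
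\item Bauschke, H. H., \& Combettes, P. L. (2017). \emph{Convex analysis and monotone operator theory in Hilbert spaces} (2nd ed.). Springer.
\item Chen, K., Sun, D., Yuan, Y., Zhang, G., \& Zhao, X. (2026). ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610.
\item Davis, D., \& Yin, W. (2016). Convergence rate analysis of several splitting schemes. In \emph{Splitting methods in communication, imaging, science, and engineering} (pp. 115--163). Springer.
\item Ding, L., Lu, H., \& Yang, J. (2026). On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
\item Drusvyatskiy, D., \& Lewis, A. S. (2011). Generic nondegeneracy in convex optimization. \emph{Proceedings of the American Mathematical Society}, 139, 2519--2527.
\item Eckstein, J., \& Bertsekas, D. P. (1992). On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Mathematical Programming}, 55, 293--318.
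\item F\"ollmer, H., \& Schied, A. (2002). Convex measures of risk and trading constraints. \emph{Finance and Stochastics}, 6, 429--447.
\item Giselsson, P., \& Boyd, S. (2017). Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Transactions on Automatic Control}, 62, 532--544.
\item Goldman, A. J., \& Tucker, A. W. (1956). Theory of linear programming. In \emph{Linear inequalities and related systems} (pp. 53--97). Princeton University Press.
\item Han, D., Sun, D., \& Zhang, L. (2018). Linear rate convergence of the alternating direction method of multipliers for convex composite programming. \emph{Mathematics of Operations Research}, 43, 622--637.
\item Hu, Z., \& Zhang, D. (2018). Utility-based shortfall risk: Efficient computations via Monte Carlo. \emph{Naval Research Logistics}, 65, 378--392.
\item Liang, J., Fadili, J., \& Peyr\'e, G. (2017). Local convergence properties of Douglas--Rachford and alternating direction method of multipliers. \emph{Journal of Optimization Theory and Applications}, 172, 874--913.
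\item Liu, K., \& Hu, J. (2026). Sharp last-iterate objective bounds for Douglas--Rachford splitting. arXiv:2612.01305.
\item Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. \emph{Journal of Functional Analysis}, 22, 130--185.
\item Shapiro, A. (1993). Asymptotic behavior of optimal solutions in stochastic programming. \emph{Mathematics of Operations Research}, 18, 829--845.
\item Spielman, D. A., \& Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 385--463.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak convergence and empirical processes}. Springer.
\item Xiao, R., Li, Z., \& Jiang, R. (2025). An alternating direction method of multipliers for utility-based shortfall risk portfolio optimization. arXiv:2510.19614.
\item Xiong, Z. (2025). High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.
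\end{list}

\end{document}
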